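\documentclass{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\vp}{\varepsilon}
\newcommand{\ii}{\operatorname{I}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{frontmatter}

\title{Extremal properties of exponential and gamma distributions for left tails of sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\xi_1,\dots,\xi_n$ be independent nonnegative random variables, not necessarily identically distributed, with increasing failure rates and given means $\mu_i\in[\al,\be]\subset(0,\infty)$. Then $\P\big(\sum_i(\xi_i-\mu_i)>c\big)$ is minimized by exponential $\xi_i$'s for each real $c\le\frac23\al-\be$. For no larger $c$ is this true for all $n$ and all means in $[\al,\be]$. Also, each median of $\sum_i(\xi_i-\mu_i)$ exceeds $-\be/3$. The latter fact follows from exact gamma bounds for sums of independent random variables whose Stein kernels have slope at most $1$.
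\end{abstract}

\end{frontmatter}

\section{Summary and discussion}\label{intro}

Write $X_a$ for a gamma random variable (r.v.) with shape $a>0$ and scale $1$, and put
\begin{equation*}
p_c(a):=\P(X_a-a>c).
\end{equation*}
Pinelis \cite{pinelis} showed that the function $p_c$ is increasing on $(0,\infty)$ if $c\ge0$, non-increasing if $c\le-1/3$, and not monotonic otherwise. Consequently,
\begin{equation}\label{eq:half}
p_0(a)<1/2<p_{-1/3}(a)\quad\text{for all }a>0.
\end{equation}

For natural $k\le n$, the inequality $p_c(k)\ge p_c(n)$ can be read as follows. If some terms in a sum of $n$ independent standard exponential r.v.'s are replaced by the constant $1$, then the distribution function of the sum does not increase at any point lying at least $1/3$ below the mean. Now, constant and exponential r.v.'s are the least and the most dispersed lifetimes with increasing failure rate and a given mean. May the terms be replaced by arbitrary such lifetimes? And what becomes of $1/3$ if the means are unequal?

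Recall that a nonnegative r.v.\ $\xi$ is IFR (has an increasing failure rate) if $\P(\xi>x)$ is log-concave in $x\in\mathbb R$. Positive constants and nonnegative r.v.'s with log-concave densities are IFR. A positive r.v.\ $\xi$ is DFR (has a decreasing failure rate) if $\P(\xi>x)$ is log-convex in $x\ge0$. Throughout, $\xi_1,\dots,\xi_n$ are independent r.v.'s with finite means $\mu_1,\dots,\mu_n$,
\begin{equation*}
S:=\sum_{i=1}^n(\xi_i-\mu_i),
\end{equation*}
and $T,T_1,T_2,\dots$ are standard exponential r.v.'s, independent of one another and of all other r.v.'s. Our main result answers both questions.

\begin{theorem}\label{th:1}
Let $0<\al\le\be<\infty$.
\begin{enumerate}[(I)]
\item If $\xi_1,\dots,\xi_n$ are IFR with means in $[\al,\be]$, then for each real $c\le\frac23\al-\be$
\begin{equation}\label{eq:main}
\P(S>c)\ge\P\Big(\sum_{i=1}^n\mu_i(T_i-1)>c\Big).
\end{equation}
\item For each real $c>\frac23\al-\be$ and all large enough $n$, inequality \eqref{eq:main} fails if $\xi_1$ is the constant $\al$ and $\xi_2,\dots,\xi_n$ are exponential with mean $\be$.
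\end{enumerate}
\end{theorem}

In particular, for any independent IFR r.v.'s with mean $1$,
\begin{equation}\label{eq:equal}
\P(\xi_1+\dots+\xi_n\le t)\le\P(X_n\le t)\quad\text{for all }t\le n-1/3,
\end{equation}
and $1/3$ is the smallest constant that works for all $n$. The proof of Theorem~\ref{th:1} does not use the results of \cite{pinelis}.

\begin{remark}
The monotonicity of $p_c$ for $c\ge0$ has no counterpart of this kind, even for $n=1$. Indeed, $\xi:=\min(T,b)/(1-e^{-b})$ is IFR with mean $1$, and $\P(\xi>t)>\P(T>t)$ whenever $0<t<b$.
\end{remark}

Our second result involves all real values of the shape parameter, and it also covers the levels $c\in(-1/3,0)$. Call an integrable r.v.\ $\xi$ \emph{regular} if it has a density $f$ that vanishes outside an open interval $J$ and is such that $f$ and $1/f$ are locally bounded on $J$. The Stein kernel \cite{stein} of $\xi$ is then
\begin{equation*}
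\tau(x):=\frac{\E(\xi-\E\xi)\ii\{\xi>x\}}{f(x)},\qquad x\in J,
\end{equation*}
where $\ii\{\cdot\}$ is the indicator. Say that $\xi$ \emph{has slope $\le\be$} (respectively, \emph{slope $\ge\be$}) if it is regular and, for some version of $f$, the difference $\tau(x)-\be x$ is non-increasing (respectively, non-decreasing) in $x\in J$. These conditions are shift-invariant, and multiplying $\xi$ by $b>0$ multiplies the bound on the slope by $b$. For each real $b\ne0$, the Stein kernel of $bX_a$ is $bx$.

\begin{theorem}\label{th:2}
Let $\nu:=-\operatorname{ess\,inf}S$, which may be infinite.
\begin{enumerate}[(I)]
\item If each $\xi_i$ has slope $\le1$, then $\P(S>-1/3)>1/2$, and for each real $c<0$
\begin{equation*}
\P(S>c)\ge\inf\{p_c(a)\colon a\in(0,\infty),\ a\le\nu\}.
\end{equation*}
\item If each $\xi_i$ has slope $\ge1$, then $\nu<\infty$, $\P(S>0)<1/2$, and for each real $c$
\begin{equation*}
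\P(S>c)\le\sup\{p_c(a)\colon a\in[\nu,\infty)\}.
\end{equation*}
\end{enumerate}
\end{theorem}

The example $S=X_a-a$ shows that the two displayed bounds are exact under the constraints $-\operatorname{ess\,inf}S\le\nu$ and $-\operatorname{ess\,inf}S\ge\nu$, respectively. If $c\le-1/3$ and $\nu<\infty$, then both bounds equal $p_c(\nu)$, by \cite{pinelis}. This leads to

\begin{corollary}\label{cor:1}
Let $\mu:=\mu_1+\dots+\mu_n$ and $c\le-1/3$. If the $\xi_i$'s are IFR with means in $(0,1]$, then $\P(S>c)\ge p_c(\mu)$. If they are DFR with means in $[1,\infty)$, then $\P(S>c)\le p_c(\mu)$.
\end{corollary}

\begin{corollary}\label{cor:2}
\leavevmode
\begin{enumerate}[(I)]
\item If the $\xi_i$'s are IFR with means in $(0,\be]$, then each median of $S$ exceeds $-\be/3$.
\item Let $Q$ be a nonzero quadratic form in finitely many independent standard normal r.v.'s, with eigenvalues in $[-\la_-,\la_+]$, where $\la_\pm>0$. Then the median of $Q-\E Q$ lies in $(-\frac23\la_+,\frac23\la_-)$.
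\end{enumerate}
\end{corollary}

Part (I) here follows from Corollary~\ref{cor:1} and \eqref{eq:half} by rescaling. For part (II), note that $Q$ is a sum of independent r.v.'s distributed as $2\la X_{1/2}$, with $\la$ running over the nonzero eigenvalues, and apply part (I) of Theorem~\ref{th:2} to $\pm Q/(2\la_\pm)$. The constants are optimal, because the median of $X_n-n$ tends to $-1/3$ \cite{choi}.

The closest earlier result known to us is the classical bound $\P(\xi>t)\ge e^{-t/\E\xi}$ for an IFR r.v.\ $\xi$ and $0\le t<\E\xi$, along with the resulting bound for sums; see Barlow and Proschan \cite[Chapters~2 and~3]{BP65}. Applied term by term, it yields \eqref{eq:main} when $\sum_i\mu_i+c<\min_i\mu_i$. Thus, it gives \eqref{eq:equal} only for $t<1$, however large $n$ is. It is also well known that $S$ is dominated by $\sum_i\mu_i(T_i-1)$ in the convex order (see e.g.\ \cite{SS}); this compares integrals of the tails rather than the tails themselves. In its form, Theorem~\ref{th:1} resembles Hoeffding's comparison \cite{hoeffding} of sums of independent Bernoulli r.v.'s with binomial ones, which holds outside an interval of length $1$ next to the mean.

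Eden and Viens \cite{EV} used pointwise bounds on Stein kernels to compare far tails with gamma and other Pearson tails, up to constant factors. Corollary~\ref{cor:2} extends the lower bound of Chen and Rubin \cite{CR} on the median of $X_a$. Bounds on the medians of weighted sums and differences of two gamma r.v.'s with a common shape were obtained in \cite{GO}.

The threshold in Theorem~\ref{th:1} is optimal when $n$ is unrestricted and the summands may have different distributions. We do not claim optimality for a fixed $n$ or for identically distributed summands. Nor do we determine the minimum of $\P(S>c)$ over the IFR class for $c$ above the threshold.

\bigskip

Inequality \eqref{eq:equal} can be applied to life testing; cf.\ \cite{BP67}. Suppose that $n$ items have independent IFR lifetimes $\xi_i$, whose distributions may differ from item to item. The null hypothesis is that $\mu_i\ge\theta_0$ for all $i$, for a given $\theta_0>0$. The test designed for exponential lifetimes rejects it when $\sum_i\xi_i\le\theta_0q$, where $\P(X_n\le q)=\gamma$. If $0<\gamma\le1-e^{-2/3}=0.486\ldots$, then $q\le n-1/3$, because $p_{-1/3}(n)\le p_{-1/3}(1)$. Applying \eqref{eq:equal} to the r.v.'s $\xi_i/\mu_i$, we see that the test has size exactly $\gamma$ over this entire null hypothesis.

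\section{Proofs}\label{proofs}

\subsection{Proof of Theorem~\ref{th:2}}

We shall represent the distribution of $S$ as a mixture of zero-mean distributions that inherit the bound on the slope. The change of variable used for this is the one-dimensional moment map \cite{CK}, whose relation to Stein kernels was pointed out by Fathi \cite{fathi}. It will be combined with Fisher's device of conditioning on the differences between observations \cite{fisher}.

Let $\xi$ be a zero-mean regular r.v., with $f$, $J$, $\tau$ as above, and let $h(x):=\E\xi\ii\{\xi>x\}=\tau(x)f(x)$ for $x\in J$. The function $h$ is positive, bounded and locally Lipschitz, tends to $0$ at both ends of $J$, and satisfies $(\ln h)'(x)=-x/\tau(x)$ almost everywhere (a.e.). Fix a base point $x_0\in J$. Since $\tau$ and $1/\tau$ are locally bounded,
\begin{equation*}
x\mapsto\int_{x_0}^x\frac{du}{\tau(u)}
\end{equation*}
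is an increasing locally bi-Lipschitz map of $J$ onto an open interval $I$. Let $\psi$ be its inverse. Then $\xi=\psi(Y)$, where $Y$ has the density $g:=h\circ\psi$ on $I$, and
\begin{equation}\label{eq:psi}
\psi'=\tau\circ\psi,\qquad(\ln g)'=-\psi\qquad\text{a.e.\ on }I.
\end{equation}
The function $g$ is bounded and tends to $0$ at both ends of $I$. If $J$ is bounded from below, then $(\ln g)'$ is bounded near the left end of $I$, so that this end must be infinite. Thus,
\begin{equation}\label{eq:end}
\inf J>-\infty\quad\implies\quad\inf I=-\infty\ \text{ and }\ \liminf_{x\downarrow\inf J}\tau(x)=0.
\end{equation}

\begin{lemma}\label{lem:mix}
Suppose that each $\xi_i$ has slope $\le1$. Then there is a random vector $D$ such that, conditionally on $D$, the r.v.\ $S$ almost surely has mean $0$ and slope $\le1$. The same holds with $\ge1$ in place of $\le1$. In either case, if all the $\xi_i$'s are bounded from below, then the conditioning does not change $\operatorname{ess\,inf}S$.
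\end{lemma}

\begin{proof}
We may assume that $\mu_i=0$ for all $i$. Write $\xi_i=\psi_i(Y_i)$ as above, with the corresponding $\tau_i$, $g_i$, $I_i$, and let $D:=(Y_i-Y_1)_{i=1}^n$. Given $D=(d_1,\dots,d_n)$, the r.v.\ $Y_1$ has a density $g(y)$ proportional to $\prod_ig_i(y+d_i)$ on the interval $I:=\bigcap_i(I_i-d_i)$, and $S=\psi(Y_1)$, where
\begin{equation*}
\psi(y):=\sum_i\psi_i(y+d_i).
\end{equation*}
The function $\psi$ is increasing and locally bi-Lipschitz. By \eqref{eq:psi}, a.e.\ on $I$ we have $g'=-\psi g$ and
\begin{equation*}
\psi'(y)=v(y):=\sum_i\tau_i\big(\psi_i(y+d_i)\big).
\end{equation*}
In particular, $g$ is unimodal, so that $g'$ is integrable. Also, $g$ tends to $0$ at both ends of $I$, because each end of $I$ is an end of some $I_i-d_i$. Hence $\int_I\psi g=0$ and $\int_y^{\sup I}\psi g=g(y)$ for $y\in I$.

So, conditionally, $S$ is regular with mean $0$, its density at the point $\psi(y)$ is $g(y)/v(y)$, and its Stein kernel at that point is $v(y)$. Each term of the sum
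\begin{equation*}
v(y)-\psi(y)=\sum_i\big[\tau_i\big(\psi_i(y+d_i)\big)-\psi_i(y+d_i)\big]
\end{equation*}
is monotonic in $y$ in the required direction. Finally, if all the $\xi_i$'s are bounded from below, then $\inf I=-\infty$ by \eqref{eq:end}, and $\psi(-\infty)=\sum_i\operatorname{ess\,inf}\xi_i$.
\end{proof}

It remains to treat a single r.v.

\begin{lemma}\label{lem:one}
Let $\xi$ be a zero-mean regular r.v.\ with $\inf J=-\nu$. Take any $c\in J$ and let $a:=\tau(c)-c$.
\begin{enumerate}[(i)]
\item If $\xi$ has slope $\le1$ and $c\le0$, then $0<a\le\nu$ and $\P(\xi>c)\ge p_c(a)$.
\item If $\xi$ has slope $\ge1$, then $\nu\le a$ and $\P(\xi>c)\le p_c(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), $a\ge\tau(c)>0$. In case (ii), $\nu<\infty$, because $0<\tau(x)\le\tau(0)+x$ for negative $x\in J$. Whenever $\nu<\infty$, \eqref{eq:end} shows that the monotonic function $\tau(x)-x$ tends to $\nu$ as $x\downarrow-\nu$. This gives the stated inequalities between $a$ and $\nu$.

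Make the change of variable, with base point $c$, for both $\xi$ and $X_a-a$. For the latter r.v., mark the resulting objects with an asterisk. Then $I_*=\mathbb R$ and $\psi_*(y)=(a+c)e^y-a$. The difference $\Delta:=\psi-\psi_*$ satisfies $\Delta(0)=0$ and, a.e.\ on $I$,
\begin{equation*}
\big(e^{-y}\Delta(y)\big)'=e^{-y}\big[\tau(\psi(y))-\psi(y)-a\big].
\end{equation*}

In case (i), the right-hand side is $\ge0$ for $y<0$ and $\le0$ for $y>0$. So, $\Delta\le0$, and by \eqref{eq:psi} the ratio $g/g_*$ is non-decreasing on $I$. Since $g$ tends to $0$ at the right end of $I$, this end is infinite. Therefore, with $g:=0$ outside $I$, the ratio $g/g_*$ is non-decreasing on $\mathbb R$. It follows that
\begin{equation*}
\P(\xi>c)=\int_0^\infty g\ge\int_0^\infty g_*=p_c(a).
\end{equation*}
In case (ii), we similarly get $\Delta\ge0$ and $\inf I=-\infty$. Then $g/g_*$ is non-increasing on $\mathbb R$, and the last inequality is reversed.
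\end{proof}

Now apply Lemma~\ref{lem:one} to the conditional distributions given by Lemma~\ref{lem:mix}. In part (I) of Theorem~\ref{th:2}, we find that $\P(S>c\mid D)$ either equals $1$ or is at least $p_c(a)$ for some real $a\in(0,\nu]$ depending on $D$. In part (II), all the $\xi_i$'s are bounded from below by Lemma~\ref{lem:one}, so that $\nu<\infty$. If $c\le-\nu$, then $p_c(\nu)=1$ and there is nothing to prove. Otherwise, $\P(S>c\mid D)$ either equals $0$ or is at most $p_c(a)$ for some $a\ge\nu$. Taking expectations, and using \eqref{eq:half} for the two strict inequalities, we obtain Theorem~\ref{th:2}.

\subsection{Proof of Corollary~\ref{cor:1}}\label{sec:ifr}

In the IFR case, both here and in part (I) of Theorem~\ref{th:1}, we may assume that $\P(\xi_i>x)>0$ for all $i$ and all real $x$. Indeed, for $\vp>0$ the r.v.\ $(\xi_i+\vp\mu_iT_i)/(1+\vp)$ has this property and has mean $\mu_i$. It is IFR, since convolution preserves log-concavity \cite{prekopa}. One can then let $\vp\downarrow0$, provided that $\P(S=c)=0$. The latter holds for all $c<0$, because an IFR distribution can have an atom only at the right end of its support.

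Therefore, Corollary~\ref{cor:1} follows from Theorem~\ref{th:2}, the monotonicity of $p_c$, and the next lemma. Note here that $\nu\le\mu$ in the IFR case and $\nu=\mu$ in the DFR case.

\begin{lemma}\label{lem:ifr}
Let $\xi$ be a nonnegative r.v.\ with finite mean $\theta$ such that $G(x):=\P(\xi>x)>0$ for all real $x$. If $\xi$ is DFR, then it has slope $\ge\theta$, with $J=(0,\infty)$. If $\xi$ is IFR, then it has slope $\le\theta$, and
\begin{equation}\label{eq:mom}
\E(\xi-\theta)^3\le2\theta\E(\xi-\theta)^2.
\end{equation}
\end{lemma}

\begin{proof}
For $x>0$, let $r(x)$ be the right derivative of $-\ln G$ at $x$, and let
\begin{equation}\label{eq:m}
m(x):=\int_0^\infty\frac{G(x+u)}{G(x)}\,du.
\end{equation}
In both cases $G$ is continuous, and $r$ is monotonic, finite and positive on $J:=\{x\colon G(x)<1\}$. So, $\xi$ is regular, with density $rG$. In the DFR case $J=(0,\infty)$, since $r$ is non-increasing and not identically $0$. We have $\tau=M/r$, where
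\begin{equation*}
M(x):=\E(\xi-\theta\mid\xi>x)=x+m(x)-\theta\ge0,\qquad M'=rm\ \text{ a.e.}
\end{equation*}
In the IFR case $r$ is non-decreasing, and $G(x+u)\le G(x)G(u)$ gives $m\le\theta$. Hence, for $x<x'$ in $J$,
\begin{equation*}
\tau(x')-\tau(x)\le\frac{M(x')-M(x)}{r(x')}=\int_x^{x'}\frac{r(u)}{r(x')}\,m(u)\,du\le\theta(x'-x).
\end{equation*}
In the DFR case $r$ is non-increasing and $m\ge\theta$, so that both inequalities in this display are reversed.

Finally, an IFR r.v.\ has an exponentially decaying tail, and integration by parts yields $\E(\xi-\theta)\tau(\xi)=\frac12\E(\xi-\theta)^3$. Since $\tau(x)-\theta x$ is non-increasing, $\E(\xi-\theta)(\tau(\xi)-\theta\xi)\le0$, which is \eqref{eq:mom}.
\end{proof}

\subsection{Proof of part (I) of Theorem~\ref{th:1}}

We shall replace the $\xi_i$'s by exponential r.v.'s one at a time. The sum of the other terms need not be unimodal, and the following weaker property will be used instead.

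\begin{lemma}\label{lem:conv}
Let $W$ be a sum of finitely many independent r.v.'s, each with slope $\le\be$, where $\be>0$. Then $\P(W\le t)$ is convex in $t\in(-\infty,\E W-\be]$.
\end{lemma}

\begin{proof}
Convexity is preserved under mixing. So, by rescaling and Lemma~\ref{lem:mix}, it suffices to consider one zero-mean r.v.\ with slope $\le1$. For $x<x'\le-1$ in $J$,
\begin{equation*}
\ln\frac{h(x')}{h(x)}=\int_x^{x'}\frac{-u\,du}{\tau(u)}
\ge\int_x^{x'}\frac{du}{\tau(x)+u-x}
=\ln\frac{\tau(x)+x'-x}{\tau(x)}\ge\ln\frac{\tau(x')}{\tau(x)}.
\end{equation*}
Thus, the density, which equals $h/\tau$ on $J$ and $0$ to the left of $J$, is non-decreasing on $(-\infty,-1]$.
\end{proof}

Next, we compute the effect of one replacement. Let $\xi$ be an IFR r.v.\ with mean $1$ and survival function $G$, and let
\begin{equation*}
w(x):=G(x)-\int_x^\infty G(u)\,du,\qquad x>0.
\end{equation*}
For purely imaginary $z\ne0$, integration by parts gives
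\begin{equation*}
z^2\int_0^\infty e^{zx}w(x)\,dx=1-(1-z)\E e^{z\xi}.
\end{equation*}
Multiplying this by $\E e^{zT}=1/(1-z)$, we see that the difference between the laws of $T$ and $\xi$ is the second distributional derivative of the convolution of $w$ with the law of $T$. Hence, for any r.v.\ $R$ independent of $\xi$ and $T$,
\begin{equation}\label{eq:H}
\begin{gathered}
\P(R+T\le t)-\P(R+\xi\le t)=H''(t),\\
\text{where}\quad H(t):=\int_0^\infty w(x)\P(R+T+x\le t)\,dx.
\end{gathered}
\end{equation}
If $\xi$ or $R$ has no atoms, then the left-hand side is continuous in $t$, and so \eqref{eq:H} holds pointwise.

The key fact is that a suitable part of $w$ is itself, up to a constant factor, the density of a r.v.\ with slope $\le1$. This is also where the constant $2/3$ enters.

\begin{lemma}\label{lem:key}
Suppose that $\xi$ is IFR with mean $1$, that $G>0$ on $\mathbb R$, and that $\xi$ is not exponential. Then $w>0$ on $(0,\infty)$. Moreover, for some $L\in(2/3,\infty]$, a r.v.\ $\eta$ with density proportional to $w(x)\ii\{0<x<L\}$ has mean $2/3$ and slope $\le1$.
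\end{lemma}

\begin{proof}
Let $r$ and $m$ be as in the proof of Lemma~\ref{lem:ifr}, so that $w=(1-m)G$ and $m\le1$. If $m(x)=1$ for some $x>0$, then $G(x+u)=G(x)G(u)$ for all $u\ge0$. In that case the monotonic function $r$ is periodic and hence constant, which was excluded. So, $m<1$ and $w>0$ on $(0,\infty)$.

By \eqref{eq:m} and the inequality $G(x+u)\le G(x)e^{-r(x)u}$, we have $rm\le1$. Since $w'=(1-r)G$ a.e., it follows that
\begin{equation}\label{eq:w'}
-\frac{w'}{w}=\frac{r-1}{1-m}\le\frac1m\quad\text{a.e.}
\end{equation}

Let
\begin{equation*}
N(x):=\int_0^x\big(\tfrac23-u\big)w(u)\,du.
\end{equation*}
We have $\int_0^\infty w(u)\,du=1-\frac12\E\xi^2$ and $\int_0^\infty uw(u)\,du=\frac12\E\xi^2-\frac16\E\xi^3$. Therefore, by \eqref{eq:mom},
\begin{equation}\label{eq:Ninf}
N(\infty)=\tfrac16\big[\E(\xi-1)^3-2\E(\xi-1)^2\big]\le0.
\end{equation}
The function $N$ increases from $0$ on $(0,2/3]$ and decreases afterwards. So, there is $L\in(2/3,\infty]$ such that $N>0$ on $(0,L)$ and $N(L)=0$. For this $L$, the r.v.\ $\eta$ is regular, its mean is $2/3$, and its Stein kernel is $N/w$.

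To bound $N(x)$ for a fixed $x>0$, define $\tilde G:=G$ on $(-\infty,x]$ and
\begin{equation*}
\tilde G(x+u):=G(x)e^{-u/m(x)},\qquad u>0.
\end{equation*}
Since $r(x)\le1/m(x)$, this is again a positive log-concave survival function. Also, $\int_x^\infty\tilde G=\int_x^\infty G$, so that the corresponding mean is $1$. The associated function $\tilde w$ equals $w$ on $(0,x]$, and $\tilde w(x+u)=w(x)e^{-u/m(x)}$ for $u>0$. Thus, \eqref{eq:Ninf} applied to $\tilde G$ reads
\begin{equation}\label{eq:N}
N(x)\le w(x)\,m(x)\big(x+m(x)-\tfrac23\big).
\end{equation}

The function $N/w$ is positive and locally Lipschitz on $(0,L)$. By \eqref{eq:w'} and \eqref{eq:N}, for almost all $x\in(0,L)$,
\begin{equation*}
\Big(\frac Nw\Big)'(x)=\frac23-x-\frac{N(x)}{w(x)}\,\frac{w'(x)}{w(x)}
\le\frac23-x+\frac{N(x)}{w(x)m(x)}\le m(x)\le1.
\end{equation*}
So, $\eta$ has slope $\le1$.
\end{proof}

We can now finish the proof. As explained in Subsection~\ref{sec:ifr}, all the survival functions may be assumed positive. Replacing $\xi_i$ by $\mu_iT_i$ preserves this and all the other assumptions. It is therefore enough to show that one such replacement does not decrease $\P(S\le c)$ when $c\le\frac23\mu_i-\be$.

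By rescaling, let $\mu_i=1$, so that $\be\ge1$. We may assume that $\xi:=\xi_i$ is not exponential. Let $R:=\sum_{j\ne i}(\xi_j-\mu_j)$, and take $\eta$ as in Lemma~\ref{lem:key}, independent of $R$ and $T$. Then
\begin{equation*}
H(t)=\P(R+T+\eta\le t)\int_0^Lw(x)\,dx+\int_L^\infty w(x)\P(R+T+x\le t)\,dx.
\end{equation*}
By Lemmas~\ref{lem:ifr} and~\ref{lem:key}, the r.v.'s $T$ and $\eta$ and all the terms of $R$ have slope $\le\be$. The means of $R+T+\eta$ and of $R+T+x$ for $x\ge L$ are at least $5/3$. Hence, by Lemma~\ref{lem:conv}, $H$ is convex on $(-\infty,\frac53-\be]$. Now \eqref{eq:H} with $t=c+1$ gives
\begin{equation*}
\P(R+\xi-1\le c)\le\P(R+T-1\le c)\quad\text{for all }c\le\tfrac23-\be,
\end{equation*}
as required.

\subsection{Proof of part (II) of Theorem~\ref{th:1}}

By rescaling, let $\al=1$. Put $k:=n-1\ge3$. In the example in question, $S$ is distributed as $R:=\be(X_k-k)$, and the sum on the right-hand side of \eqref{eq:main} is distributed as $R+T-1$. For the constant $\xi=1$ we have $w(x)=x\ii\{x<1\}$. So, by \eqref{eq:H},
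\begin{equation*}
\delta_k:=\P(R+T-1\le c)-\P(R\le c)=\int_0^1x\,\E\rho_k'(c+1-x-T)\,dx,
\end{equation*}
where $\rho_k$ is the density of $R$. The density $f_k$ of $X_k$ satisfies $f_k'(u)=f_{k-1}(u)(k-1-u)/(k-1)$, whence
\begin{equation*}
\rho_k'(y)=-\frac{y+\be}{\be^3(k-1)}\,f_{k-1}(k+y/\be).
\end{equation*}
By Stirling's formula, $\sqrt k\,f_{k-1}(k+y/\be)$ is bounded uniformly in $k$ and $y$, and it tends to $1/\sqrt{2\pi}$ for each real $y$ as $k\to\infty$. Dominated convergence now yields
\begin{equation*}
k^{3/2}\delta_k\longrightarrow-\frac1{\be^3\sqrt{2\pi}}\int_0^1x(c+\be-x)\,dx
=-\frac{c+\be-2/3}{2\be^3\sqrt{2\pi}}.
\end{equation*}
For $c>\frac23-\be$ this limit is negative. Thus, $\P(R>c)<\P(R+T-1>c)$ for all large enough $k$, and Theorem~\ref{th:1} is proved.

\end{document}
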